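# Minimax Limits of Calibration to Pooled Means in Randomized Trials with Missing Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical likelihood weighted (ELW) estimator of the average treatment effect reweights the respondents in each arm of a trial to match pooled covariate means. When no such weights exist, it needs a repair, such as the addition of artificial points. We determine how well any repair can perform. We assume outcomes in $[0,1]$ that are missing at random, response probabilities of at least $\eta$, and a fixed number $k\ge2$ of given, bounded calibration functions. We consider all estimators that see the covariates of nonrespondents only through the pooled means.

No such estimator with the affine invariance of empirical likelihood is uniformly consistent, even if the propensity scores and the outcome regressions are both affine in the calibration functions. As $k$ increases, the best limiting worst-case error tends to $(1-\eta)/(1+\eta)$, which can be attained without covariates. Without invariance, and with slopes bounded by $M\ge1$, the minimax rate for $N$ patients is $\min(1,N^{-1/2}+M/N)$ under affine outcome regressions and $\min\{1,(M/N)^{1/2}\}$ under affine propensity scores. A modified ELW estimator that is given $M$ and $\eta$ attains both rates. Access to the pooled covariance matrix removes the dependence on $M$. We also find the exact tuning threshold above which balanced augmentation by artificial points loses consistency at a fixed distribution with both models correct.

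## 1 Introduction

Baseline covariates serve two purposes in the estimation of the average treatment effect (ATE) in randomized clinical trials (RCTs). They improve precision [1], and they remove the bias caused by outcomes that are missing at random (MAR). Empirical likelihood (EL) [2] serves both purposes with one set of weights for each arm. Qin and Zhang [3] calibrated the weights to a propensity score model and an outcome model, which gives double robustness. Han and Wang [4] and Chan and Yam [5] allowed several working models and obtained multiple robustness. Tan et al. [6] used randomization to calibrate each arm to means pooled over the whole trial. Their ELW estimator is semiparametric efficient when both kinds of model are correct. Lou et al. [7] give a recent treatment of EL weighting in trials.

The weights exist only if the pooled mean lies inside the convex hull of the respondents' calibration vectors. There are several remedies for the failure of this condition. Chen et al. [8] add one artificial point, and Emerson and Owen [9] add two. Bartolucci [10] uses a Mahalanobis penalty, and Tsao and Wu [11] expand the domain of the likelihood. These remedies were designed for likelihood ratio inference, and all retain the invariance of EL under affine changes of coordinates. Tan et al. [6] applied the two-point remedy to the weights themselves. They also observed that their estimator with identity calibration functions deteriorates sharply when many outcomes are missing. This raises the question of how much a better remedy could achieve.

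Earlier negative results do not answer this question. Tsao [12] bounded the coverage of EL confidence regions, and Ghosh and Chaudhuri [13] showed that EL weights degenerate under misspecified constraints. Both results concern the unmodified procedure. The minimax bounds of Robins and Ritov [14] and Robins et al. [15] concern all estimators, but they rely on infinite-dimensional nuisance classes. Closest in spirit is Mourtada's result [16] that degenerate random designs have infinite minimax risk in linear regression with unrestricted coefficients. In our setting all regressions are bounded, and the ATE can be estimated uniformly at the root-$N$ rate from the full data. The loss comes from reducing the nonrespondents to a mean.

In this article, we prove lower bounds for every estimator that makes this reduction. The estimator may use negative weights and may be nonlinear in the outcomes. For invariant estimators the worst-case error does not tend to zero. For the others we obtain the exact minimax rates, which differ between the two halves of multiple robustness. The lower bounds use covariate categories that contain only a few patients, so the least favorable distributions depend on $N$. They do not contradict the fixed-distribution theorems of [3–6].

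The lower bounds use Le Cam's method [17], with a prior on a group of transformations as in the Hunt–Stein argument [18]. The matching estimator combines approximate balance [10, 19, 20] with a regression correction [21]. Its analysis uses a leave-one-out argument for ridge regression [22] and needs no condition on the eigenvalues of the design.

Section 2 gives the setting and the lower bounds. Section 3 constructs the estimators and analyzes augmentation by artificial points. Section 4 gives two examples, and Section 5 concludes. The proofs are in the supplementary material that follows the references.

## 2 Lower Bounds

Section 2.1 defines the models and the estimators. Section 2.2 treats invariant estimators, and Section 2.3 removes the invariance requirement.

### 2.1 RCTs with missing outcomes

We observe $N\ge2$ independent copies of $(X,W,R,RY)$. The treatment $W\in\{0,1\}$ is independent of the covariates $X$, with known $\delta=P(W=1)\in(0,1)$. The outcome $Y\in[0,1]$ is observed when $R=1$, and $R$ is independent of $Y$ given $(X,W)$. Write

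$$
\pi_w(X)=P(R=1\mid X,W=w),\qquad g_w(X)=E(Y\mid X,W=w),\qquad \mu_w=E\{g_w(X)\}.
$$

The ATE is $\theta=\mu_1-\mu_0$. We assume throughout that $\pi_w(X)\ge\eta$ for a fixed $\eta\in(0,1)$.

The calibration functions form a subvector $U\in[-1,1]^k$ of $X$. Its entries may be raw covariates or the values of given working models. The distribution of $X$ is otherwise unrestricted. Let $\bar U=N^{-1}\sum_{i=1}^NU_i$. In arm $w$, put $A_i=R_i1(W_i=w)$ and $n=\sum_iA_i$. The ELW weights maximize $\prod_{A_i=1}p_i$ subject to

$$
p_i>0,\qquad \sum_{A_i=1}p_i=1,\qquad \sum_{A_i=1}p_iU_i=\bar U. \tag{1}
$$

The ELW estimator is the difference between the two weighted outcome means.

Let $\mathcal L(M)$ be the set of affine functions $b_0+b^\top u$ with $\max_{1\le j\le k}|b_j|\le M$. We use four classes of distributions.

- In $\mathcal M_\pi(M)$, both $\pi_0(X)$ and $\pi_1(X)$ are functions of $U$ that belong to $\mathcal L(M)$.
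- In $\mathcal M_g(M)$, the same holds for $g_0(X)$ and $g_1(X)$.
- The class $\mathcal M_\cap(M)$ is the intersection of these two.
- In $\mathcal M_\cup(M)$, at least one of $\pi_w$ and $g_w$ belongs to $\mathcal L(M)$ in each arm.

The last class is the multiple robustness model. The value $M=1$ covers the case where a correct working model is an entry of $U$. Large $M$ allows the truth to be a combination of nearly collinear entries.

We call an estimator **mean-based** if it is a function of

$$
(W_i,R_i)_{i\le N},\qquad (X_i,Y_i)_{i:R_i=1},\qquad \bar U. \tag{2}
$$

A mean-based estimator is **invariant** if it is unchanged when one nonsingular affine map is applied to the $U_i$ and $\bar U$. We require this only for samples in which the respondents of each arm have a nonsingular sample covariance matrix of $U$. An invariant estimator may therefore drop constant or collinear columns in any way.

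The ELW estimator is invariant when completed by any invariant fallback. So are estimators built from the remedies in [8–11], and the linear regression estimator. Our bounds concern the calibration step. A procedure that also uses individual covariates of nonrespondents, for example to fit a logistic propensity model, need not be mean-based.

For a class $\mathcal M$, define

$$
\mathcal R_N(\mathcal M)=\inf_T\sup_{P\in\mathcal M}E_P|T-\theta|,
$$

where $T$ ranges over mean-based estimators. Define $\mathcal R_N^{\rm inv}(\mathcal M)$ in the same way for invariant estimators.

### 2.2 Invariant estimators

Put $r=(1-\eta)/(1+\eta)$. As a benchmark, consider the estimator

$$
\tilde\theta=\frac{2}{(1+\eta)N}\sum_{i=1}^NR_i\Big(Y_i-\frac12\Big)\Big(\frac{W_i}{\delta}-\frac{1-W_i}{1-\delta}\Big), \tag{3}
$$

which ignores the covariates. Since $|2\pi_w/(1+\eta)-1|\le r$ and $|g_w-1/2|\le1/2$, its bias is at most $r$ in absolute value. Its variance is uniformly $O(N^{-1})$. The first theorem compares invariant calibration with this benchmark.

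**Theorem 1.** *For every fixed $k\ge2$,*

$$
r\Big\{1-\Big(1-\frac re\Big)^{k-1}\Big\}\le\liminf_{N\to\infty}\mathcal R_N^{\rm inv}\{\mathcal M_\cap(1)\}\le\limsup_{N\to\infty}\mathcal R_N^{\rm inv}\{\mathcal M_\cap(1)\}\le r.
$$

*The same bounds hold for $\mathcal R_N\{\mathcal M_\cap(\infty)\}$.*

Thus two calibration functions already rule out uniform consistency, and the gap between the bounds decreases geometrically in $k$. No objective function or data-dependent tuning rule avoids the lower bound while the estimator remains invariant.

In the distributions used for the first assertion, $\pi_w$ and $g_w$ are nonconstant affine functions of the first entry of $U$. By invariance, the bound is unchanged if that entry is replaced by the true propensity score. Even a perfect model-fitting step would therefore not remove the difficulty.

### 2.3 Multiple robustness

An estimator that gives up invariance can exploit the scale of the calibration functions. The next theorem determines how much this gains.

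**Theorem 2.** *Let $k\ge2$. For all $N\ge2$ and $1\le M<\infty$,*

$$
\mathcal R_N\{\mathcal M_\cap(M)\}\asymp\mathcal R_N\{\mathcal M_g(M)\}\asymp\min\Big(1,\ \frac1{\sqrt N}+\frac MN\Big),
$$

$$
\mathcal R_N\{\mathcal M_\pi(M)\}\asymp\mathcal R_N\{\mathcal M_\cup(M)\}\asymp\min\Big(1,\ \sqrt{\frac MN}\Big),
$$

*where the implied constants depend only on $k$, $\eta$ and $\delta$.*

Correct outcome models permit the root-$N$ rate exactly when $M=O(\sqrt N)$. Correct propensity models permit it only when $M=O(1)$. In all four classes, uniform consistency is possible exactly when $M=o(N)$.

## 3 Optimization Details

Section 3.1 modifies the ELW optimization so that it attains the rates in Theorem 2. Section 3.2 uses the pooled covariance matrix, and Section 3.3 returns to artificial points. We describe each construction for one arm. Put $\nu_0=\eta\min(\delta,1-\delta)/2$.

### 3.1 Bounded Lagrange multipliers

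The dual of the ELW problem maximizes

$$
\sum_{A_i=1}\log f(U_i)-Nf(\bar U) \tag{4}
$$

over affine functions $f$, and the weights are $1/\{Nf(U_i)\}$. We restrict this maximization. Let $\hat f$ maximize (4) subject to

$$
f\in\mathcal L(2M),\qquad \nu_0\le f(U_i)\le2\quad\text{whenever }A_i=1. \tag{5}
$$

Let $\hat g$ minimize $\sum_{A_i=1}\{Y_i-g(U_i)\}^2$ over $\mathcal L(M)$. Both problems are convex and have solutions whenever $n\ge1$. We break ties by the smallest Euclidean norm of the coefficients. Define

$$
\hat\mu_w=\hat g(\bar U)+\sum_{A_i=1}\frac{Y_i-\hat g(U_i)}{N\hat f(U_i)}, \tag{6}
$$

truncated to $[0,1]$, and set $\hat\mu_w=1/2$ if $n=0$. The resulting estimator $\hat\theta_M=\hat\mu_1-\hat\mu_0$ is mean-based. It attains both rates without being told which models are correct.

**Theorem 3.** *Let $1\le M<\infty$. There is a constant $C=C(k,\eta,\delta)$ such that*

$$
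\sup_{\mathcal M_g(M)}E|\hat\theta_M-\theta|\le C\Big(\frac1{\sqrt N}+\frac MN\Big),\qquad
\sup_{\mathcal M_\cup(M)}E|\hat\theta_M-\theta|\le C\sqrt{\frac MN}.
$$

*For fixed $M$ and a fixed distribution in $\mathcal M_\pi(M)$ with nonsingular $\operatorname{var}(U)$, the ELW estimator exists and equals $\hat\theta_M$ with probability tending to one.*

At these fixed distributions the modification leaves the limiting distribution of the ELW estimator unchanged, so it costs no asymptotic efficiency.

### 3.2 Pooled second moments

Suppose that $N^{-1}\sum_iU_iU_i^\top$ is available in addition to (2). We can then compute the least squares regression of $A_i$ on $(1,U_i)$ over all $N$ patients. Let $\hat f$ be its fitted value, truncated to $[\nu_0,1]$.

Let $\hat g$ minimize the respondents' residual sum of squares over affine functions with $N^{-1}\sum_ig(U_i)^2\le1$. We break ties by the smallest value of this last average. Formula (6) now defines an estimator $\hat\theta_{\rm cov}$ that is unchanged by nonsingular affine maps of $U$.

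**Theorem 4.** *There is a constant $C=C(\eta,\delta)$ such that, for all $k\ge1$ and $N\ge2$,*

$$
\sup_{\mathcal M_\cup(\infty)}E|\hat\theta_{\rm cov}-\theta|\le C\sqrt{k/N}.
$$

For fixed $k$, pooled second moments thus reduce the minimax error in Theorem 1 from a constant to order $N^{-1/2}$.

### 3.3 Artificial points

Let $\tilde U_i=U_i-\bar U$, and let $\hat m$ and $\hat S$ be the mean and covariance matrix of these vectors among the respondents of arm $w$. Balanced augmentation [9], as used in Algorithm 2 of [6], adds the points

$$
-\hat a\hat m\quad\text{and}\quad(2+\hat a)\hat m,\qquad \hat a=s\,(\hat m^\top\hat S^{-1}\hat m)^{-1/2},
$$

where $s>0$ is a tuning constant. It then computes the EL weights that give the $n+2$ points mean zero.

The artificial points have no outcomes. We therefore rescale the weights of the real respondents to sum to one, denote them by $\tilde p_i$, and put $\hat\mu_w^{\rm aug}=\sum_i\tilde p_iY_i$. We use the value $1/2$ when $\hat a$ is undefined. Both artificial points are multiples of $\hat m$, so

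$$
\sum_{A_i=1}\tilde p_i\tilde U_i=\hat t\,\hat m \tag{7}
$$

for a scalar $\hat t$. Every calibration function retains the same fraction $\hat t$ of its original imbalance.

To describe when this fraction vanishes, define

$$
m=E(U\mid A=1)-E(U),\qquad S=\operatorname{var}(U\mid A=1),
$$

$$
\chi^2=\frac{\operatorname{var}\{\pi_w(X)\}}{[E\{\pi_w(X)\}]^2},\qquad s_*=\frac{(m^\top S^{-1}m)^{1/2}}{\chi^2}.
$$

**Theorem 5.** *Fix $s>0$ and a distribution for which $\operatorname{var}(U)$ is nonsingular and $\pi_w$ is a nonconstant affine function of $U$.*

*(i) If $s<s_*$, then $\hat\mu_w^{\rm aug}$ differs from the ELW estimator of $\mu_w$ by $O_p(N^{-1})$.*

*(ii) If $s>s_*$, then $P(\hat t\ge t_0)\to1$ for some $t_0>0$. If also $g_w$ is affine in $U$ and $E(Y\mid A=1)\ne\mu_w$, then $\hat\mu_w^{\rm aug}$ is inconsistent.*

A sufficiently small $s$ avoids this failure at a given distribution. By Theorem 1, no invariant choice of $s$ gives uniform consistency when $k\ge2$.

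## 4 Examples

The first example illustrates Theorem 5. The second shows the mechanism behind Theorem 1 in its simplest form.

**Example 1.** Let $U$ be binary with $P(U=1)=\eta/(1+\eta)$. Let the response probability be $1$ when $U=1$ and $\eta$ when $U=0$. Half of the respondents have $U=1$. Hence $m=r/2$, $S=1/4$ and $\chi^2=(1-\eta)^2/(4\eta)$, so that

$$
s_*=\frac{4\eta}{1-\eta^2}.
$$

Every fixed $s$ therefore exceeds the threshold for some $\eta$.

Take $\eta=1/4$, $s=2$ and $Y=U$. The first artificial point converges to $-1$, which limits the Lagrange multiplier to at most $1+o_p(1)$. The unaugmented multiplier converges to $15/8$. The respondents' average score is thus bounded away from zero at the augmented solution, and the score equation forces the multiplier to converge to $1$. The two types of respondent receive limiting weights proportional to $1/1.8$ and $1/0.8$. The estimator converges to $4/13$, whereas $\mu_w=1/5$, although both models are correct.

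**Example 2.** Suppose that one entry of $U$ indicates a category that occurs in the trial but not among the treated respondents. That entry of $\tilde U_i$ has the same nonzero value for all these respondents. For any $\hat a>0$, equation (7) gives $\hat t=1$. None of the imbalance in any calibration function is removed.

With equal allocation, an 80% response rate and an independent category of prevalence $1/N$, this event has limiting probability $e^{-0.4}-e^{-1}\approx0.30$. With ten independent categories of this kind, the probability is about $0.97$. Here an analyst could drop the constant column. The proof of Theorem 1 perturbs the covariates so that no column is constant or collinear.

## 5 Conclusion

We have found the minimax rates for estimating the ATE from the respondents' data and a fixed number of pooled means, with bounded variables and response probabilities bounded below. With two or more calibration functions, no invariant mean-based repair of the convex hull problem is uniformly consistent. Bounding the Lagrange multipliers and adding a regression correction attains the best rates available from means. Pooled second moments restore the root-$N$ rate without a bound on the slopes.

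The uniform upper bounds treat the calibration functions as given. We have not extended them to nonlinear working models fitted on the same data, and we have not determined the dependence on $k$ in Theorem 2.

## Supplementary Material

The *overlap* of two distributions is one minus their total variation distance. We use the following form of Le Cam's bound. Suppose that two priors are supported on distributions with $\theta=d$ and $\theta=-d$, and that the induced distributions of (2) have overlap $\omega$. Since $|T-d|+|T+d|\ge2d$, every mean-based $T$ has

$$
\text{average risk under the two priors}\ \ge\ d\,\omega. \tag{S1}
$$

Revealing further variables can only reduce the overlap.

### S.1 Proof of Theorem 1

The upper bounds follow from (3). For the lower bounds we may assume $|T|\le1$, since truncation reduces the loss and preserves invariance.

*Step 1: two distributions.* Let $q$ be the uniform density on $\{x:1-1/N\le|x|\le1\}$. For $\sigma\in\{-1,1\}$, let a scalar covariate $x$ have density $\bar\pi q/\pi^\sigma$, where

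$$
\pi^\sigma(x)=\frac{1+\eta}{2}(1-\sigma rx)\in[\eta,1],\qquad \bar\pi=\Big(\int q/\pi^\sigma\Big)^{-1}.
$$

By symmetry, $\bar\pi$ does not depend on $\sigma$. Use the response probability $\pi^\sigma$ in both arms. Let $Y$ be Bernoulli with $g_1=(1+x)/2$ and $g_0=(1-x)/2$.

Under either sign, $P(R=1\mid W)=\bar\pi$, and $x$ has density $q$ among the respondents of each arm. Moreover $\theta=E(x)=\sigma d_N$ for a number $d_N$. As $N\to\infty$, the distribution with density $q$ converges to the uniform distribution on $\{-1,1\}$. Hence

$$
\bar\pi\to\frac{2\eta}{1+\eta}=1-r,\qquad d_N\to r.
$$

For $j=1,\dots,k-1$, take $I_j\sim\text{Bernoulli}(1/N)$ and $\xi_j\sim\text{Uniform}(0,1)$, independent of each other and of all other variables. Put

$$
z_j=(I_j+N^{-5}\xi_j)/2,\qquad X=U=(x,z_1,\dots,z_{k-1}).
$$

This defines $P_\sigma\in\mathcal M_\cap(1)$.

*Step 2: a random change of coordinates.* For $\gamma\in[-N^2,N^2]^{k-1}$, obtain $P_{\sigma,\gamma}$ by replacing the first entry of $U$ with

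$$
\Big(x+\sum_j\gamma_jz_j\Big)\Big/(kN^2).
$$

This linear map is nonsingular and keeps $U$ in $[-1,1]^k$. Thus $P_{\sigma,\gamma}\in\mathcal M_\cap(\infty)$.

The vector $U$ has a density. Its respondent covariance matrices are therefore nonsingular almost surely, unless an arm has at most $k$ respondents. That event has probability tending to zero. The risk of an invariant $T$ under $P_{\sigma,\gamma}$ hence differs from its risk under $P_\sigma$ by $o(1)$, uniformly in $T$ and $\gamma$.

Both lower bounds will follow from a bound on the average risk of an arbitrary mean-based estimator when the $\gamma_j$ are independent and uniform on $[-N^2,N^2]$.

*Step 3: a category without respondents.* Let $H$ consist of all the variables $W_i,R_i,I_{ij},\xi_{ij}$. Its distribution does not depend on $\sigma$. Let $\mathcal E$ be the event that, for some $j$, at least one patient has $I_{ij}=1$ and no respondent does. On $\mathcal E$, let $J$ be the first such $j$.

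Given the $R_i$, the $k-1$ categories qualify independently, each with probability

$$
(1-1/N)^{\sum_iR_i}-(1-1/N)^N\ \xrightarrow{p}\ e^{r-1}-e^{-1}\ge r/e.
$$

Therefore $\liminf P(\mathcal E)\ge1-(1-r/e)^{k-1}$.

*Step 4: the overlap.* Condition on a value of $H$ in $\mathcal E$ and on $(\gamma_j)_{j\ne J}$. The data (2) are then a function of

$$
(x_i+\gamma_Jz_{iJ},\,Y_i)_{i:R_i=1}\qquad\text{and}\qquad K=\gamma_J+\frac{\sum_{R_i=0}x_i}{\sum_{R_i=0}z_{iJ}}. \tag{S2}
$$

The respondents' pairs $(x_i,Y_i)$ are independent of each other, of $\gamma_J$ and of the nonrespondents' $x_i$. Their densities are $q(x)g_{W_i}(x)^y\{1-g_{W_i}(x)\}^{1-y}$, which do not involve $\sigma$.

The variations in $x$ of these functions for $y=0$ and $y=1$ sum to at most $2N+1\le3N$. A shift of $x$ by $h$ thus changes the distribution of one pair by at most $3N|h|$ in total variation. For respondents, $|\gamma_Jz_{iJ}|\le N^{-3}$. Removing all their shifts therefore changes the joint distribution of (S2) by at most $3/N$.

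After this removal, $K$ is independent of the pairs. The fraction in $K$ is at most $2N$ in absolute value, because its denominator is at least $1/2$. It is independent of $\gamma_J$, which is uniform on an interval of length $2N^2$. Replacing $K$ by $\gamma_J$ costs at most a further $1/N$.

The resulting distribution does not depend on $\sigma$. The overlap is therefore at least $P(\mathcal E)(1-8/N)$. Applying (S1) with $d=d_N$ completes the proof. $\square$

### S.2 Proof of Theorem 2

The upper bounds follow from Theorem 3 and $|\theta|\le1$. By inclusion, it suffices to prove the lower bounds for $\mathcal M_\pi(M)$ and $\mathcal M_\cap(M)$.

Take $0<d\le r$ and $0<a\le1/2$. For $\sigma\in\{-1,1\}$, let $x\in\{-1,1\}$ have mass function $(1+\sigma dx)/2$. In both arms, let the response probability be

$$
\pi^\sigma(x)=\frac{1+\eta}{2}(1-\sigma dx)\in[\eta,1].
$$

Put $Y=(1+x)/2$ if $W=1$ and $Y=(1-x)/2$ if $W=0$. Then $\theta=\sigma d$. Under either sign, the response rate is $(1+\eta)(1-d^2)/2$ and $x$ is uniform among respondents.

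Let $I\sim\text{Bernoulli}(1/N)$ be independent of these variables, and set

$$
X=U=(ax+\gamma I,\ I,\ 0,\dots,0).
$$

Give $\gamma$ the uniform prior on $[-1/2,1/2]$. As an affine function of $U$, $x$ has slopes $1/a$ and $-\gamma/a$. Hence $\pi^\sigma\in\mathcal L(d/a)$ and $g_w\in\mathcal L\{1/(2a)\}$.

Let $H$ consist of all $(W_i,R_i,I_i)$ and the respondents' $x_i$. It is independent of $\gamma$, and its distribution does not depend on $\sigma$. Let $\mathcal E$ be the event that exactly one patient has $I_i=1$ and that this patient is a nonrespondent. Then

$$
P(\mathcal E)\ge(1-1/N)^{N-1}(1-\eta)/2\ge c_0,\qquad c_0=(1-\eta)/6.
$$

On $\mathcal E$, the data (2) are a function of $H$ and $\gamma+a\sum_{i=1}^Nx_i$. Given $H$ and all the $x_i$, the distribution of the latter is within $a|\sum_ix_i|$ of that of $\gamma$ in total variation. Under either sign, $E|\sum_ix_i|\le Nd+\sqrt N$. By (S1), the worst-case risk is at least

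$$
d\,\{c_0-2a(Nd+\sqrt N)\}. \tag{S3}
$$

Put $c=c_0/8$.

*The class $\mathcal M_\pi(M)$.* Choose $d=c\min\{1,(M/N)^{1/2}\}$ and $a=d/M$. The propensity scores belong to $\mathcal L(M)$, and

$$
2a(Nd+\sqrt N)\le2(c^2+c)\le c_0/2.
$$

Thus (S3) is at least $c_0d/2$, as required.

*The class $\mathcal M_\cap(M)$.* If $M\ge\sqrt N/c$, choose $d=c\min(1,M/N)$ and $a=1/(2M)$. The propensity scores and regressions belong to $\mathcal L(M)$, and $2a(Nd+\sqrt N)\le2c\le c_0/2$. Again (S3) is at least $c_0d/2$.

For every $M$ there is also a lower bound of order $N^{-1/2}$. Take $U=0$ and $R=1$. Let $Y$ be Bernoulli with mean $1/2+\sigma/(8\sqrt N)$ under treatment and $1/2$ under control. The two samples have Kullback–Leibler divergence at most $1/2$, so Pinsker's inequality gives overlap at least $1/2$, and (S1) applies.

When $M<\sqrt N/c$, we have $M/N<1/(c\sqrt N)$. The two bounds together therefore give the stated rate for all $M$. $\square$

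### S.3 An error bound for estimator (6)

Fix an arm. Write $g=g_w$ and $\nu(X)=P(A=1\mid X)=P(W=w)\pi_w(X)$, so that $2\nu_0\le\nu\le1$. Let $\mathbb P_N$ denote the average over all $N$ patients, and put

$$
\|f\|_N^2=\mathbb P_Nf^2,\qquad \|f\|_A^2=\mathbb P_N(Af^2).
$$

The event $n=0$ has probability at most $(1-\nu_0)^N$ and contributes at most $C(\nu_0)N^{-1/2}$ to the risk. Expectations involving $\hat f$ or $\hat g$ below are restricted to its complement.

Before truncation, which cannot increase the error,

$$
\begin{aligned}
\hat\mu_w-\mu_w={}&(\mathbb P_Ng-\mu_w)+\mathbb P_N\frac{A(Y-g)}{\hat f}+\mathbb P_N\Big\{\Big(\frac A\nu-1\Big)g\Big\}\\
&-\mathbb P_N\Big\{\Big(\frac A\nu-1\Big)\hat g\Big\}+\mathbb P_N\Big\{A\Big(\frac1\nu-\frac1{\hat f}\Big)(\hat g-g)\Big\}.
\end{aligned}
$$

In both constructions, $\hat f$ does not use the outcomes and lies in $[\nu_0,2]$ at the respondents. The first three terms therefore have expected absolute value at most $C(\nu_0)N^{-1/2}$.

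Let $\Delta$ be the supremum of $|\mathbb P_N\{(A/\nu-1)f\}|$ over affine $f$ with $\|f\|_N\le1$. Given the covariates, the variables $A_i/\nu(X_i)-1$ are independent, with mean zero and variance at most $1/\nu_0$. Expanding in a basis of the affine functions that is orthonormal for $\|\cdot\|_N$ gives

$$
E\Delta^2\le\frac{k+1}{\nu_0N}. \tag{S4}
$$

The Cauchy–Schwarz inequality for the last term of the decomposition now yields

$$
E|\hat\mu_w-\mu_w|\le\frac{C(\nu_0)}{\sqrt N}+E(\Delta\|\hat g\|_N)+\nu_0^{-2}E\big(\|\hat f-\nu\|_A\|\hat g-g\|_A\big). \tag{S5}
$$

The constant $1/2$ is feasible in both least squares problems for $\hat g$, so $\|Y-\hat g\|_A\le1/2$. Consequently,

$$
\|\hat g\|_A\le2,\qquad\|\hat g-g\|_A\le2,\qquad\|\hat f-\nu\|_A\le2. \tag{S6}
$$

Suppose that $g$ is feasible in the least squares problem. Then

$$
\|\hat g-g\|_A^2\le2\,\mathbb P_N\{A(Y-g)(\hat g-g)\}.
$$

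Thus $\|\hat g-g\|_A$ is at most twice the norm of the projection of the respondents' errors on a space of dimension at most $k+1$. Given all $(X_i,W_i,R_i)$, these errors are independent and centered, with variance at most $1/4$. Hence

$$
E\|\hat g-g\|_A\le\sqrt{(k+1)/N}. \tag{S7}
$$

### S.4 Proof of Theorem 3

Constants in this proof depend only on $k$ and $\nu_0$. The risk bounds are trivial when $M>N$, so assume $M\le N$.

*Step 1: comparison of the two norms.* Put

$$
V_i=(1,U_i^\top)^\top,\qquad G=\mathrm{Id}+\sum_iA_iV_iV_i^\top,\qquad \Lambda=\sum_{i=1}^NV_i^\top G^{-1}V_i.
$$

For an affine $f$ with full coefficient vector $b$, the Cauchy–Schwarz inequality gives $(b^\top V_i)^2\le(b^\top Gb)(V_i^\top G^{-1}V_i)$. Summing over $i$,

$$
\|f\|_N\le\sqrt\Lambda\,\big(\|f\|_A+|b|/\sqrt N\big). \tag{S8}
$$

We bound $E\Lambda$ by leaving out one observation, as in [22]. Put

$$
\tau_i=V_i^\top(G-A_iV_iV_i^\top)^{-1}V_i.
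$$

Then $V_i^\top G^{-1}V_i\le\tau_i\le k+1$, and $\tau_i$ is independent of $A_i$ given the covariates. When $A_i=1$, the Sherman–Morrison formula gives $V_i^\top G^{-1}V_i=\tau_i/(1+\tau_i)$. Therefore

$$
E\Lambda\le\frac1{\nu_0}E\sum_iA_i\tau_i\le\frac{k+2}{\nu_0}E\operatorname{tr}\{G^{-1}(G-\mathrm{Id})\}\le\frac{(k+1)(k+2)}{\nu_0}.
$$

Together with (S4), this shows that $D=\Delta\sqrt\Lambda$ satisfies $ED\le C/\sqrt N$.

*Step 2: the regression term.* The slopes of $\hat g$ are bounded by $M$. Its intercept is unconstrained, so its respondent average equals that of $Y$ and lies in $[0,1]$. Its full coefficient vector thus has norm at most $CM$. By (S6) and (S8),

$$
E(\Delta\|\hat g\|_N)\le(2+CM/\sqrt N)\,ED\le C(N^{-1/2}+M/N). \tag{S9}
$$

If $g\in\mathcal L(M)$, then (S5), (S6), (S7) and (S9) bound the risk in this arm by $C(N^{-1/2}+M/N)$.

*Step 3: a correct propensity model.* Suppose that $\pi_w\in\mathcal L(M)$. Then $\nu$ is feasible in (5). Put $h=\hat f-\nu$. Its slopes are bounded by $3M$ and $|h|\le2$ at a respondent, so its coefficient vector has norm at most $CM$.

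The second derivative of the logarithm is at most $-1/4$ on $(0,2]$. Optimality of $\hat f$ gives

$$
0\le\mathbb P_N\{A\log(\hat f/\nu)-h\}\le\mathbb P_N\{(A/\nu-1)h\}-\|h\|_A^2/8.
$$

By (S8), $\|h\|_A^2\le8D(\|h\|_A+CM/\sqrt N)$. It follows that

$$
\|h\|_A\le8D+(8CDM/\sqrt N)^{1/2},\qquad E\|h\|_A\le C\sqrt{M/N}. \tag{S10}
$$

For $1\le M\le N$, we have $N^{-1/2}+M/N\le2\sqrt{M/N}$. Equations (S5), (S6), (S9) and (S10) therefore bound the risk in this arm by $C\sqrt{M/N}$. Adding the bounds for the two arms proves both risk bounds.

*Step 4: agreement with the ELW estimator.* Fix $M$ and a distribution as in the last assertion. The matrix $\mathbb P_N(AVV^\top)$ has a positive definite limit. By (S10), the coefficients of $\hat f$ converge in probability to those of $\nu$.

The function $\nu$ has slopes bounded by $M$ and values in $[2\nu_0,1]$. With probability tending to one, no constraint in (5) is active. The first-order conditions for (4) then show that $\hat p_i=1/\{N\hat f(U_i)\}$ satisfies (1). In particular, $N\hat f(\bar U)=N\sum_i\hat p_i\hat f(U_i)=n$.

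For any other solution $p$ of (1),

$$
\sum_{A_i=1}\log(p_i/\hat p_i)\le\sum_{A_i=1}p_i/\hat p_i-n=N\hat f(\bar U)-n=0.
$$

Thus the $\hat p_i$ are the ELW weights. They balance $\hat g$ exactly, so (6) reduces to $\sum_i\hat p_iY_i$. $\square$

### S.5 Proof of Theorem 4

Here $\|\hat g\|_N\le1$. By (S4), the second term of (S5) is at most $\{(k+1)/(\nu_0N)\}^{1/2}$.

If $g$ is affine, it is feasible in the least squares problem because $0\le g\le1$. Then (S7) applies.

If $\nu$ is affine, the untruncated fit of $A$ differs from $\nu$ by the projection of $A-\nu$ on a space of dimension at most $k+1$. Truncation to $[\nu_0,1]$ cannot increase this error. Hence $E\|\hat f-\nu\|_A\le\{(k+1)/N\}^{1/2}$.

In either case, (S6) bounds the other factor in the last term of (S5) by $2$. Adding the two arms gives the result, with a constant depending only on $\nu_0$. $\square$

### S.6 Proof of Theorem 5

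All sample statements in this proof hold with probability tending to one. Put

$$
F(\lambda)=\frac1n\sum_{A_i=1}\log(1+\lambda^\top\tilde U_i),\qquad \rho=\pi_w/E\{\pi_w(X)\},
$$

and let $\lambda_*$ be the slope vector of $\rho$. By Step 4 of Section S.4, applied to this arm, $F$ has a maximizer $\hat\lambda_0$ with

$$
1+\hat\lambda_0^\top(u-\bar U)=N\hat f(u)/n.
$$

The right side converges to $\rho(u)$, so $\hat\lambda_0\to\lambda_*$ in probability.

The respondents' covariate distribution has density $\rho$ with respect to that of $X$. Therefore

$$
\lambda_*^\top m=E(\rho^2)-1=\chi^2>0.
$$

In particular $m\ne0$, and $\hat a$ converges to $a=s(m^\top S^{-1}m)^{-1/2}$. Note that $a\chi^2=s/s_*$.

Since $\rho\ge\eta$, $U$ is bounded and $S$ is nonsingular, there is a fixed ball about $\lambda_*$ on which all $1+\lambda^\top\tilde U_i$ are bounded away from zero and $F$ is uniformly strongly concave.

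The point $\hat m$ is interior to the convex hull of the $\tilde U_i$. Hence zero is interior to the augmented hull. The augmented multiplier $\hat\lambda$ exists and maximizes

$$
F(\lambda)+\frac1n\log(1-\hat a\lambda^\top\hat m)+\frac1n\log\{1+(2+\hat a)\lambda^\top\hat m\}. \tag{S11}
$$

(i) Suppose that $a\chi^2<1$. On a sufficiently small fixed ball about $\lambda_*$, the two added terms and their gradients are $O_p(n^{-1})$. Strong concavity gives $\hat\lambda-\hat\lambda_0=O_p(n^{-1})$. The ratios of the $\tilde p_i$ to the ELW weights are then $1+O_p(n^{-1})$, uniformly in $i$. The outcomes are bounded and $n/N$ has a positive limit, so (i) follows.

(ii) Suppose that $a\chi^2>1$. The domain of (S11) requires $-1/2<\hat\lambda^\top\hat m<1/\hat a$. Since $\hat\lambda_0^\top\hat m\to\chi^2>1/a$, there is a constant $c_1>0$ such that

$$
c_1\le(\hat\lambda_0-\hat\lambda)^\top\hat m\le\chi^2+1.
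$$

Thus $\hat\lambda$ stays away from $\hat\lambda_0$. Strong concavity near $\hat\lambda_0$, together with concavity along the segment to $\hat\lambda$, gives $F(\hat\lambda_0)-F(\hat\lambda)\ge c_2$ for a constant $c_2>0$.

Before rescaling, the real weights are $1/\{(n+2)(1+\hat\lambda^\top\tilde U_i)\}$, and their sum is at most one. Equation (7) therefore gives $\nabla F(\hat\lambda)=\kappa\hat t\hat m$ with $0<\kappa\le(n+2)/n\le3$. By concavity,

$$
c_2\le F(\hat\lambda_0)-F(\hat\lambda)\le\kappa\hat t\,(\hat\lambda_0-\hat\lambda)^\top\hat m.
$$

It follows that $\hat t\ge t_0=c_2/\{3(\chi^2+1)\}$.

Finally, let $g_w$ be affine with slope vector $\beta$. The weights do not use the outcomes, so

$$
E\{\hat\mu_w^{\rm aug}\mid(X_i,W_i,R_i)_{i\le N}\}=g_w(\bar U)+\hat t\,\beta^\top\hat m.
$$

Here $g_w(\bar U)\to\mu_w$ and $\beta^\top\hat m\to E(Y\mid A=1)-\mu_w\ne0$ in probability. Hence $E|\hat\mu_w^{\rm aug}-\mu_w|$ stays bounded away from zero. Since the estimator is bounded, it is inconsistent. $\square$
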